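# The bidomain system on irregular domains: sharp conditions for stability and examples of non-uniqueness

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### a) Aim of the paper and main results.

The subject of this paper is the bidomain system of cardiac electrophysiology,

$$\partial_t\Phi+I_{ion}(\Phi,W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\qquad \partial_t\Phi+I_{ion}(\Phi,W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.1}$$

$$\partial_tW+\varepsilon W=\varepsilon\kappa\,g(\Phi),\qquad \Phi(0)=\Phi_0,\qquad W(0)=W_0.\tag{1.2}$$

It is posed on $\Omega\times(0,T)$ with no-flux boundary conditions, where $\Omega\subset\mathbb R^3$ is a bounded domain and $\Phi=\Phi_i-\Phi_e$ is the transmembrane potential. The monodomain system is the case $M_e=\lambda M_i$ with a constant $\lambda>0$.

For Lipschitz domains and uniformly elliptic conductivities, [Kunisch/Wagner 14], Theorems 1.1.–1.4., provides a stability estimate and uniqueness of weak solutions. The statements there are the same for the FitzHugh-Nagumo, the Rogers-McCulloch and the linearized Aliev-Panfilov model. We determine how far the hypotheses on the domain and the conductivities can be relaxed. The answer is different for each of the three models.

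**Assumption (A).** *There are a continuous function $\sigma\colon\Omega\to(0,1]$ and numbers $\mu_1,\mu_2>0$ such that the symmetric, measurable matrix functions $M_i,M_e$ satisfy*

$$\mu_1\sigma(x)|\xi|^2\le\xi^{\mathsf T}M_j(x)\,\xi\le\mu_2\sigma(x)|\xi|^2,\qquad j=i,e.$$

*Moreover, the space*

$$V=\Big\{\psi\in L^2(\Omega)\cap W^{1,2}_{loc}(\Omega)\ \Big|\ [\psi]^2:=\int_\Omega\sigma|\nabla\psi|^2dx<\infty\Big\},\qquad\|\psi\|_V^2=\|\psi\|_{L^2}^2+[\psi]^2,$$

*is compactly imbedded into $L^2(\Omega)$.*

For $\sigma=1$, we have $V=W^{1,2}(\Omega)$. By *data* we mean $\Phi_0\in L^2(\Omega)$, $W_0\in L^4(\Omega)$ and $I_i,I_e\in L^2[(0,T),V^*]$ with $\langle I_i(t)+I_e(t),1\rangle=0$. Weak solutions are defined in Subsection 2.b).

We say that the **stability property $(\mathrm S_R)$** holds if there is a constant $C_R$ such that

$$\begin{aligned}&\|\Phi'-\Phi''\|^2_{C^0(L^2)}+\|\Phi'-\Phi''\|^2_{L^2(V)}+\|\Phi_e'-\Phi_e''\|^2_{L^2(V)}+\|W'-W''\|^2_{W^{1,2}(L^2)}\\&\qquad\le C_R\big(\|I_i'-I_i''\|^2_{L^2(V^*)}+\|I_e'-I_e''\|^2_{L^2(V^*)}\big)\end{aligned}\tag{1.3}$$

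for any two weak solutions with equal initial values whose data all have norms at most $R$. This is the estimate of Kunisch and Wagner, with a constant that depends on the initial values only through their norms. We attach the following numbers to two of the models.

| model | $p$ | $q=2p/(p-1)$ | $\gamma_0=2/(2p-1)$ | $\beta_0=2-3/p$ |
|---|---|---|---|---|
| Rogers-McCulloch | $4$ | $8/3$ | $2/7$ | $5/4$ |
| linearized Aliev-Panfilov | $2$ | $4$ | $2/3$ | $1/2$ |

**Theorem 1.1. (Characterization of stability)** *Let (A) hold.*

*1) For the FitzHugh-Nagumo model, $(\mathrm S_R)$ holds for every $R>0$.*

*2) For each of the other two models, $(\mathrm S_R)$ holds for every $R>0$ if and only if $V$ is compactly imbedded into $L^q(\Omega)$. It holds for some $R>0$ if and only if $V$ is continuously imbedded into $L^q(\Omega)$.*

**Theorem 1.2. (Uniqueness of weak solutions)** *Let (A) hold. For the Rogers-McCulloch and the linearized Aliev-Panfilov model, assume also that $V$ is continuously imbedded into $L^q(\Omega)$. Then, for each of the three models and all data, there is exactly one weak solution.*

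Beyond this threshold, uniqueness itself can fail. For $\theta\ge1$ and $0\le\beta<2$, consider

$$\Omega=\{(x',x_3)\mid 0<x_3<1,\ |x'|<x_3^\theta\},\qquad\sigma=x_3^\beta,\qquad d=\frac{2(1+2\theta)}{2-\beta}.\tag{1.4}$$

Here the compactness required in (A) holds, and Theorem 1.2. applies precisely if $d\le2p$ (Lemma 4.1.).

**Theorem 1.3. (Non-uniqueness from the resting state)** *Specify the Rogers-McCulloch or the linearized Aliev-Panfilov model, and let $\Omega,\sigma$ be given by (1.4) with $d>2p$. Let $M_i,M_e$ be any conductivities as in (A); if $\theta=1$, assume that $M_e=\lambda M_i$. Then for all $T,R>0$ there is a stimulus $I_e\in L^\infty[(0,T),V^*]$ with norm at most $R$ and $\langle I_e(t),1\rangle=0$ such that the system with $\Phi_0=W_0=0$ and $I_i=0$ has a continuum of weak solutions.*

**Corollary 1.4. (Sharp thresholds)** *Specify the Rogers-McCulloch or the linearized Aliev-Panfilov model.*

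*1) Let $\sigma=1$ and $0<\gamma\le1$. Weak solutions are unique for all bounded $C^{0,\gamma}$-domains, conductivities and data if and only if $\gamma\ge\gamma_0$. The property $(\mathrm S_R)$ holds for all these domains, all conductivities and all $R$ if and only if $\gamma>\gamma_0$.*

*2) Consider the monodomain system on the cone (1.4) with $\theta=1$ and $0\le\beta<2$. Weak solutions are unique for all data if and only if $\beta\le\beta_0$. The property $(\mathrm S_R)$ holds for all $R$ if and only if $\beta<\beta_0$.*

The earlier theory of weak solutions goes back to [Colli Franzone/Savaré 02], [Boulakia/Fernández/Gerbeau/Zemzemi 08] and [Bourgault/Coudière/Pierre 09], where uniqueness is obtained for kinetics of FitzHugh-Nagumo type. The later $L^p$-theory of strong solutions in [Giga/Kajiwara 18] requires $C^2$-domains and $C^1$-conductivities. We know of no published necessary condition for (1.3), and of no published example of non-uniqueness for these models.

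In the proof of Theorem 1.3., the stimulus first drives the gating variable to the profile of a supercritical Hardy potential, cf. [Baras/Goldstein 84]. It then sustains an unstable singular state, from which further solutions branch off. Choosing a force for this purpose is the idea of [Vishik 18] and [Albritton/Brué/Colombo 22]. For singular or non-unique solutions of scalar heat equations, see [Pinsky 04], [Liskevich/Shishkov/Sobol 10] and [Glogić/Hofmanová/Lange/Luongo 25]. In our setting there is no self-similarity and, in general, no comparison principle. We detect the instability through the spatial integral of the perturbation instead.

Section 2 introduces the models and the weak solutions. Theorems 1.1. and 1.2. are proved in Section 3. Section 4 contains linear estimates on the domains (1.4), and Section 5 contains the construction for Theorem 1.3., the proof of Corollary 1.4. and some remarks.

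### b) Notations.

We put $\Omega_T=\Omega\times(0,T)$ and write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Time intervals are omitted in symbols like $L^2(V)$. Integrals without limits are taken over $\Omega$. For $d>2$, we set $d^*=2d/(d-2)$. The letter $C$ denotes constants which may change from line to line.

### c) Imbedding and smoothing theorems.

**Theorem 1.5.** ([Labutin 99]) *Let $\Omega\subset\mathbb R^3$ be a bounded $C^{0,\gamma}$-domain, i.e. locally the epigraph of a $\gamma$-Hölder function. Then $W^{1,2}(\Omega)\hookrightarrow L^{d^*}(\Omega)$ with $d=1+2/\gamma$.* ∎

**Theorem 1.6.** (Varopoulos; [Davies 89], Corollary 2.4.3, and interpolation) *Let $B\ge0$ be the operator of a symmetric Dirichlet form $\mathcal B$ on $L^2(\Omega)$. If $\|\psi\|_{d^*}^2\le C(\mathcal B(\psi,\psi)+\|\psi\|_2^2)$ on the form domain for some $d>2$, then*

$$\|e^{-tB}\psi\|_{r_2}\le C\,t^{-\frac d2(\frac1{r_1}-\frac1{r_2})}\|\psi\|_{r_1}\qquad\text{for }0<t\le1,\ \ 2\le r_1\le r_2\le\infty.\quad∎$$

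If $V\hookrightarrow L^{r}(\Omega)$ for some $r>2$, then the imbedding is compact for every smaller exponent. This follows from the interior Rellich theorem and Hölder's inequality.

## 2. Weak solutions of the bidomain system.

### a) The ionic models.

Let $0<a<1$ and $b,\varepsilon,\kappa>0$ be arbitrary, and put $f(\varphi)=b\,\varphi(\varphi-a)(\varphi-1)$. The models are those of [Kunisch/Wagner 14], Subsection 2.a).

1) *The FitzHugh-Nagumo model.* $I_{ion}(\varphi,w)=f(\varphi)+w$ with $b=1$, and $g(\varphi)=\varphi$.

2) *The Rogers-McCulloch model.* $I_{ion}(\varphi,w)=f(\varphi)+\varphi w$ and $g(\varphi)=\varphi$.

3) *The linearized Aliev-Panfilov model.* $I_{ion}(\varphi,w)=f(\varphi)+\varphi w$ and $g(\varphi)=(a+1)\varphi-\varphi^2$.

In each case, the gating variable is given by

$$W(t)=e^{-\varepsilon t}W_0+\varepsilon\kappa\int_0^te^{-\varepsilon(t-s)}g(\Phi(s))\,ds.\tag{2.1}$$

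### b) Weak formulation and the reduced system.

Let $\mathcal A_j(u,\psi)=\int\nabla\psi^{\mathsf T}M_j\nabla u$ for $j=i,e$. A *weak solution* is a triple with

$$\Phi\in C^0(L^2)\cap L^2(V)\cap L^4(\Omega_T),\qquad\Phi_e\in L^2(V),\quad\textstyle\int\Phi_e=0,\qquad W\in C^0(L^2),$$

which satisfies $\Phi(0)=\Phi_0$, (2.1) and

$$\tfrac d{dt}\textstyle\int\Phi\psi+\mathcal A_i(\Phi+\Phi_e,\psi)+\int I_{ion}(\Phi,W)\psi=\langle I_i,\psi\rangle\qquad\forall\,\psi\in V\cap L^4(\Omega),$$

$$\mathcal A_i(\Phi+\Phi_e,\psi)+\mathcal A_e(\Phi_e,\psi)=\langle I_i+I_e,\psi\rangle\qquad\forall\,\psi\in V.\tag{2.2}$$

For Lipschitz domains and $\sigma=1$, this is the definition in [Kunisch/Wagner 14].

We eliminate $\Phi_e$ as in [Bourgault/Coudière/Pierre 09]. Assumption (A) implies the Poincaré inequality $\|\psi\|_2\le C[\psi]$ for $\int\psi=0$. Hence every $u\in V$ has a unique decomposition $u=u^i+u^e$ in $V$ with $\int u^e=0$ and

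$$\mathcal A_i(u^i,\psi)=\mathcal A_e(u^e,\psi)=:\mathcal A(u,\psi)\qquad\forall\,\psi\in V.\tag{2.3}$$

We have $\|u^j\|_V\le C\|u\|_V$ and $\mathcal A(u,\psi)=\mathcal A_i(u^i,\psi^i)+\mathcal A_e(u^e,\psi^e)$. Thus the *bidomain form* $\mathcal A$ is symmetric, and

$$\tfrac12\mu_1[u]^2\le\mathcal A(u,u)\le\mu_2[u]^2,\qquad\mathcal A(u,1)=0.$$

By $A$, $A_i$, $A_e$ we denote the associated operators, both from $V$ to $V^*$ and as self-adjoint operators in $L^2(\Omega)$.

Let $\Psi(t)$ be the solution of $(A_i+A_e)\Psi=I_i+I_e$ with mean zero. Then (2.2) means $\Phi_e=\Psi-\Phi^e$, and we are left with (2.1) and the *reduced equation*

$$\partial_t\Phi+A\Phi+I_{ion}(\Phi,W)=S,\qquad S=I_i-A_i\Psi.\tag{2.4}$$

Here $\|S\|_{V^*}+\|\Psi\|_V\le C(\|I_i\|_{V^*}+\|I_e\|_{V^*})$.

Every $S$ is produced by the stimuli $I_i=-I_e=S$. If $\langle S,1\rangle=0$, then $S$ is also produced by a purely extracellular stimulus. Indeed, solve $A_i\Psi=-S$ and put

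$$I_i=0,\qquad I_e=(A_i+A_e)\Psi,\qquad\text{so that}\quad\|I_e\|_{V^*}\le C\|S\|_{V^*}.\tag{2.5}$$

### c) Existence and a-priori estimate.

**Proposition 2.1.** *Let (A) hold. For $\Phi_0,W_0\in L^2(\Omega)$ and $S\in L^2(V^*)$, the system (2.1), (2.4) has a weak solution. Every weak solution satisfies*

$$\|\Phi\|^2_{C^0(L^2)}+\|\Phi\|^2_{L^2(V)}+\|\Phi\|^4_{L^4(\Omega_T)}+\|W\|^2_{C^0(L^2)}\le C\big(\|\Phi_0\|_2^2+\|W_0\|_2^2+\|S\|^2_{L^2(V^*)}\big).\tag{2.6}$$

**Proof.** We check that the standard argument needs no Sobolev imbedding.

• **Step 1.** *The estimate.* Let $\Phi\in L^2(V)\cap L^4(\Omega_T)$ solve (2.1), (2.4). Then $W\in W^{1,2}(L^2)$, and $\partial_t\Phi$ lies in the dual space $L^2(V^*)+L^{4/3}(\Omega_T)$. Mollification in time shows that $\Phi\in C^0(L^2)$ and that $\frac d{dt}\int m\Phi^2=2\langle\partial_t\Phi,m\Phi\rangle$ whenever $m(x)$ and $\sqrt\sigma\,\nabla m$ are bounded. The same applies to differences of solutions. By Young's inequality,

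$$-I_{ion}(\varphi,w)\varphi+\varepsilon(\kappa g(\varphi)-w)w\le-\tfrac b2\varphi^4+C(\varphi^2+w^2).$$

Testing with $(\Phi,W)$ and using Gronwall's inequality gives (2.6).

• **Step 2.** *Existence.* By truncation, $V\cap L^\infty$ is dense in $V$ and in $V\cap L^4$. Choose a Galerkin basis $(\psi_j)\subset V\cap L^\infty$ of the latter space, approximate $\Phi$ by $\Phi^N$, and define $W^N$ by (2.1). The approximations obey (2.6), and $t\mapsto\int\Phi^N\psi_j$ is bounded in $W^{1,4/3}(0,T)$ for fixed $j$ and $N\ge j$.

Along a subsequence, $\Phi^N(t)$ therefore converges weakly in $L^2(\Omega)$ for every $t$, and by (A) strongly in $V^*$. Since $\|\cdot\|_2^2\le\|\cdot\|_V\|\cdot\|_{V^*}$, the $\Phi^N$ converge in $L^2(\Omega_T)$, and the $W^N$ converge in $L^1(\Omega_T)$. The ionic currents are bounded in $L^{4/3}(\Omega_T)$ and converge in measure, hence weakly. Thus the limit is a weak solution. ∎

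## 3. Proof of the stability and uniqueness theorems.

### a) Sufficiency of the imbeddings and proof of Theorem 1.2.

• **Step 1.** *The difference of two solutions.* Put $v=\Phi''-\Phi'$, $\omega=W''-W'$ and $B=|\Phi'|+|\Phi''|$. For the models 2) and 3), we have

$$\big(I_{ion}(\Phi'',W'')-I_{ion}(\Phi',W')\big)v\ge\big(\tfrac b4B^2-CB-|W'|\big)v^2-(1+B)|v\omega|,$$

$$|\partial_t\omega|\le C|\omega|+C(1+B)|v|.\tag{3.1}$$

For the model 1), the same holds without the term $|W'|$. Testing with $(v,\omega)$ and using Young's inequality, we obtain

$$\tfrac12\tfrac d{dt}\big(\|v\|_2^2+\|\omega\|_2^2\big)+\tfrac{\mu_1}4\|v\|_V^2+\tfrac b8\|Bv\|_2^2\le\textstyle\int|W'|v^2+C\big(\|v\|_2^2+\|\omega\|_2^2+\|S''-S'\|_{V^*}^2\big).$$

Suppose that, for some number $N$,

$$\textstyle\int|W'(t)|\psi^2\le\frac{\mu_1}8\|\psi\|_V^2+N\|\psi\|_2^2\qquad\forall\,\psi\in V,\ t\in[0,T].\tag{3.2}$$

Then Gronwall's inequality bounds $v$ in $C^0(L^2)\cap L^2(V)$, $\omega$ in $C^0(L^2)$ and $Bv$ in $L^2(\Omega_T)$ by $C(N)\|S''-S'\|_{L^2(V^*)}$. Together with (3.1) and $\Phi_e=\Psi-\Phi^e$, this gives (1.3). For the FitzHugh-Nagumo model, (3.2) is not needed, so both theorems are proved in this case.

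• **Step 2.** *Verification of (3.2).* By (2.1) and (2.6), $W'$ belongs to $C^0(L^p)$ with norm at most $C(R+R^{1/2})$. Moreover, $\int|W'|\psi^2\le\|W'\|_p\|\psi\|_q^2$.

If $V\hookrightarrow L^q$ is continuous, then (3.2) follows with $N=0$ for small $R$. If the imbedding is compact, then $\|\psi\|_q^2\le\delta\|\psi\|_V^2+C_\delta\|\psi\|_2^2$ for every $\delta>0$, and (3.2) follows for every $R$ with $N=N(R)$.

Finally, let the imbedding be continuous and the data arbitrary. By Dini's theorem, $\|(|W'(t)|-N)_+\|_p\to0$ uniformly in $t$ as $N\to\infty$. Hence (3.2) holds with a number $N$ depending on $W'$, and Theorem 1.2. follows. ∎

### b) Necessity of the imbeddings.

Specify the model 2) or 3), and put $t_0=T/2$. Call a bounded function $Y\ge0$ *$R$-attainable* if some weak solution with $I_i=-I_e$, whose data have norms at most $R/2$, satisfies

$$\Phi(t)=0,\qquad W(t)=-e^{-\varepsilon(t-t_0)}Y\qquad\text{for }t_0\le t\le T.$$

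**Lemma 3.1.** *Put $c_0=\mu_2e^{\varepsilon T}$. If $(\mathrm S_R)$ holds, then there is a number $\Lambda_R>0$ such that every $R$-attainable $Y$ satisfies*

$$\textstyle\int Y\psi^2\le c_0[\psi]^2+\Lambda_R\|\psi\|_2^2\qquad\forall\,\psi\in V.\tag{3.3}$$

**Proof.** • **Step 1.** *Linearization.* On $[t_0,T]$, put $c(t)=ab-e^{-\varepsilon(t-t_0)}Y$ and $Lz=\partial_tz+Az+cz$. Let $z$ be a finite sum of terms $\alpha(t)\psi(x)$ with $\alpha\in C^1$, $\alpha(t_0)=0$ and $\psi\in V\cap L^\infty$.

Replace $\Phi$ by $\delta z$ on $[t_0,T]$, and define $W$ and $S$ by (2.1) and (2.4). This gives a weak solution whose source differs from the original one by $\delta Lz+O(\delta^2)$ in $L^2(V^*)$. Letting $\delta\to0$ in (1.3), we find

$$\|z(T)\|_2^2\le2C_R\|Lz\|^2_{L^2(V^*)}.\tag{3.4}$$

By density, (3.4) holds for all $z\in L^2(V)\cap W^{1,2}(V^*)$ with $z(t_0)=0$.

• **Step 2.** *Growth of the adjoint solution.* Suppose that $\psi\in V$, $\|\psi\|_2=1$ and $\mathcal A(\psi,\psi)+\int c(T)\psi^2=-\Lambda<0$. Let $\pi$ solve $-\partial_t\pi+A\pi+c\pi=0$ with $\pi(T)=\psi$, and let $z$ solve $Lz=\pi$ with $z(t_0)=0$. Then $\|\pi\|^2_{L^2(L^2)}=\int z(T)\psi$, so (3.4) gives $\|\pi\|^2_{L^2(L^2)}\le2C_R$.

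The function $u(s)=e^{-\Lambda s}\pi(T-s)$ solves $\partial_su+Au+(c(T-s)+\Lambda)u=0$. Since $c(T-s)$ is nonincreasing in $s$, so is the energy

$$e(s)=\mathcal A(u,u)+\textstyle\int(c(T-s)+\Lambda)u^2.$$

As $e(0)=0$, we get $\frac d{ds}\|u\|_2^2=-2e(s)\ge0$. Therefore $\int_0^{T/2}e^{2\Lambda s}ds\le2C_R$, whence $\Lambda\le8C_R/T^2$. This proves (3.3) with $\Lambda_R=e^{\varepsilon T}(ab+8C_R/T^2)$. ∎

**Completion of the proof of Theorem 1.1.**

*Part A. The Rogers-McCulloch model.* The data $\Phi_0=0$, $W_0=-e^{\varepsilon t_0}Y$, $I_i=I_e=0$ show that every bounded $Y\ge0$ with $\|Y\|_4\le\frac R2e^{-\varepsilon T}$ is $R$-attainable. Taking the supremum over these $Y$ in (3.3) yields

$$\tfrac R2e^{-\varepsilon T}\|\psi\|_{8/3}^2\le c_0[\psi]^2+\Lambda_R\|\psi\|_2^2.$$

Thus one value of $R$ gives the continuous imbedding. Suppose that all $R$ are allowed, and let $\psi_n\rightharpoonup0$ in $V$ with $\|\psi_n\|_V\le1$. By (A), $\limsup\|\psi_n\|_{8/3}^2\le2c_0e^{\varepsilon T}/R$ for every $R$. Hence the imbedding is compact.

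*Part B. The linearized Aliev-Panfilov model.* Here we create $Y$ by stimulation. Fix $\chi\in C_c^\infty(0,t_0)$ with

$$\int_0^{t_0}e^{\varepsilon t}\chi\,dt=0,\qquad\varepsilon\kappa\int_0^{t_0}e^{-\varepsilon(t_0-t)}\chi^2dt=1.\tag{3.5}$$

For $y\in V\cap L^\infty$, take $\Phi=\chi y$ and $W_0=0$. Then $W(t_0)=-y^2$, and $S$ is a combination of $Ay$, $y$, $y^2$, $y^3$ with fixed bounded coefficient functions of $t$. Put

$$\Theta(y)=\sup\big\{\textstyle\int y^2\psi^2\ \big|\ \|\psi\|_V\le1\big\}.$$

The Cauchy-Schwarz inequality gives $\|y^2\|_{V^*}\le\Theta(y)^{1/2}\|y\|_V$ and $\|y^3\|_{V^*}\le\Theta(y)\|y\|_V$. Hence, with a fixed constant $C_1$, the function $y^2$ is $R$-attainable whenever

$$C_1(1+\Theta(y))\|y\|_V\le R/2.\tag{3.6}$$

Assume $(\mathrm S_R)$. By (3.3), the condition (3.6) implies $\Theta(y)\le\Theta_R:=c_0+\Lambda_R$. Put $r=R/(2C_1(1+2\Theta_R))$, and let $\|y\|_V\le r$. Then $\Theta(y)\le2\Theta_R$. Otherwise, some multiple $sy$ with $0<s<1$ would satisfy both $\Theta(sy)=2\Theta_R$ and (3.6), a contradiction. Consequently,

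$$\|y\|_4^4\le\Theta(y)\|y\|_V^2\le2\Theta_Rr^2.$$

Truncation and Fatou's lemma give $V\hookrightarrow L^4(\Omega)$.

In particular, $\Theta(y)\le C\|y\|_V^2$. Assume now $(\mathrm S_R)$ for all $R$. Given $N>0$, we can choose $R$ such that $y=N\psi$ satisfies (3.6) for all bounded $\psi$ with $\|\psi\|_V\le1$. Then (3.3) gives $N^2\|\psi\|_4^4\le c_0+\Lambda_R\|\psi\|_2^2$. This extends to the whole unit ball of $V$, and compactness follows as in Part A. ∎

## 4. Linear estimates on the model domains.

In this section, $\Omega$, $\sigma$ and $d\ge3$ are given by (1.4). We use the coordinates $\varrho=x_3^{1-\beta/2}\in(0,1)$ and $\eta=x'/x_3^\theta$, $|\eta|<1$. Direct computation gives

$$dx=\mathrm{const}\cdot\varrho^{d-1}d\varrho\,d\eta,\qquad\sqrt\sigma\,|\nabla\varrho|\le1,\qquad|\partial_\varrho\psi|+\varrho^{-1}|\nabla_\eta\psi|\le C\sqrt\sigma\,|\nabla\psi|.\tag{4.1}$$

### a) Hardy and Sobolev inequalities.

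The following lemma is classical for $\beta=0$, cf. [Maz'ya/Poborchi 07].

**Lemma 4.1.** *We have $\|\psi/\varrho\|_2+\|\psi\|_{d^*}\le C\|\psi\|_V$. The imbedding $V\hookrightarrow L^r(\Omega)$ holds if and only if $r\le d^*$, and it is compact if and only if $r<d^*$.*

**Proof.** The first term is bounded by (4.1) and the one-dimensional Hardy inequality with the weight $\varrho^{d-1}$. In the variables $(\eta,\varrho/s)$, the set $D_s=\{s/2<\varrho<s\}$ is a fixed cylinder. Since $d^*\le6$, the Sobolev inequality on this cylinder gives

$$\|\psi\|^2_{L^{d^*}(D_s)}\le C\int_{D_s}\big(\sigma|\nabla\psi|^2+\varrho^{-2}\psi^2\big)dx.$$

Summation over $s=1,\frac12,\frac14,\dots$ bounds the second term. The negative assertions follow by inserting $s^{1-d/2}(1-\varrho/s)_+$ and letting $s\to0$. ∎

Note that $q\le d^*$ is equivalent to $d\le2p$, and likewise with strict inequalities.

### b) Smoothing by the bidomain semigroup.

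Theorem 1.6. does not apply to $\mathcal A$ directly, but it can be transferred through (2.3).

**Lemma 4.2.** *For $0<t\le1$, we have $\|e^{-tA}\psi\|_\infty\le Ct^{-d/4}\|\psi\|_2$.*

**Proof.** The estimate

$$\|e^{-tA}\psi\|_r\le Ct^{-\frac d2(\frac12-\frac1r)}\|\psi\|_2\tag{4.2}$$

holds for $r=2$. Assume it for $r=r_1\ge2$, and define $r_2\ge d^*$ by $1/r_2=\max(1/r_1-1/d,\,0)$. Let $\|\psi\|_2=1$ and $u=e^{-tA}\psi$. The spectral theorem, Lemma 4.1. and (4.2) give

$$\|u^j\|_{d^*}\le C\|u\|_V\le Ct^{-1/2},\qquad\|Au\|_{r_1}=\|e^{-tA/2}Ae^{-tA/2}\psi\|_{r_1}\le Ct^{-1-\frac d2(\frac12-\frac1{r_1})}.$$

By (2.3), $A_ju^j=Au$ for $j=i,e$. Hence

$$u^j=e^{-tA_j}u^j+\int_0^te^{-sA_j}Au\,ds.$$

Theorem 1.6. applies to the Dirichlet forms $\mathcal A_j$. It bounds both terms in $L^{r_2}$ by $Ct^{-\frac d2(\frac12-\frac1{r_2})}$. Since $u=u^i+u^e$, (4.2) holds for $r=r_2$. Finitely many steps lead to $r=\infty$. ∎

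### c) A weighted estimate for the bidomain form.

Although $\mathcal A$ is nonlocal, it can be localized in a thin cusp. The argument is of Saint-Venant type, cf. [Toupin 65].

**Lemma 4.3.** *Let $\theta>1$ or $M_e=\lambda M_i$. Then there is a number $r_*\in(0,1)$ such that $m=\min(\varrho,r_*)^{2d}$ satisfies*

$$\mathcal A(v,mv)\ge-C\textstyle\int m^{1-1/d}v^2\qquad\forall\,v\in V.$$

**Proof.** Put $J=M_i\nabla v^i-M_e\nabla v^e$ and $e=\sigma(|\nabla v^i|^2+|\nabla v^e|^2)$. By (2.3),

$$\mathcal A(v,mv)\ge\textstyle\mu_1\int me+\int mJ\cdot\nabla v^e+\int v\,\nabla m^{\mathsf T}M_i\nabla v^i.\tag{4.3}$$

If $M_e=\lambda M_i$, then $J=0$, and any $r_*$ will do. Let $\theta>1$. We have $\int J\cdot\nabla\psi=0$ for all $\psi\in V$. Inserting functions of $x_3$, we see that $J_3$ has integral zero over almost every cross-section. Inserting $mv^e$, and denoting the cross-sectional mean of $v^e$ by $\bar v^e$, we obtain

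$$\Big|\int mJ\cdot\nabla v^e\Big|=\Big|\int\partial_3m\;J_3\,(v^e-\bar v^e)\Big|\le C\int|\partial_3m|\,x_3^\theta\,e\le C\int_{\{\varrho<r_*\}}x_3^{\theta-1}me.$$

Here the Poincaré inequality on discs of radius $x_3^\theta$ has been used. For small $r_*$, the right-hand side is at most $\frac{\mu_1}2\int me$.

The last term of (4.3) has modulus at most $C\int|v|\,m^{1-1/(2d)}e^{1/2}$. Young's inequality completes the proof. ∎

## 5. Construction of non-unique weak solutions.

Let the hypotheses of Theorem 1.3. hold. We shift the time interval to $[-t_0,t_0]$, $t_0=T/2$. Put $K=d^2$. Since $d>2p\ge4$, we can fix $\nu>2$ so close to $2$ that

$$3\nu-2<d,\qquad p\nu<d,\qquad2\nu<(3-\nu)d.\tag{5.1}$$

Let $\zeta\colon[0,\infty)\to[0,1]$ be smooth with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$. For a small number $r_0<\frac12$, put

$$y=\varrho^{-\nu/2}\zeta(\varrho/r_0),\qquad Y=y^2.$$

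### a) A singular reference solution.

We prescribe a potential $U$ with $U(-t_0)=0$. The gating variable $\overline W$ is defined by the gating equation with $\overline W(-t_0)=0$, and the source by $S=\partial_tU+AU+I_{ion}(U,\overline W)$. In Steps 1–3, the constants do not depend on $r_0$, and $U,\overline W$ vanish for $\varrho\ge r_0$.

• **Step 1.** *Steering to the state $U(0)=0$, $\overline W(0)=-Y$.* For the linearized Aliev-Panfilov model, take $U=\chi(t+t_0)\,y$ on $[-t_0,0]$ with $\chi$ from (3.5).

For the Rogers-McCulloch model, $U$ must have the size of $Y$, and we use oscillations to keep $U^3$ in $V^*$. Choose a smooth $1$-periodic function $Z$ with

$$\int_0^1Z\,d\xi=-1,\qquad\int_0^1Z^3d\xi=0.$$

For instance, $Z=-1+s(\cos2\pi\xi+\cos4\pi\xi)$ works if $s$ is the positive root of $\frac34s^3-3s^2-1$. Choose $\chi\in C_c^\infty(-t_0,0)$ such that $\ell(t)=\varepsilon\kappa\int_{-t_0}^te^{\varepsilon s}\chi(s)\,ds$ satisfies $\ell(0)=1$. On $[-t_0,0]$, put

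$$U=\chi(t)\,Y\,Z(\varrho^{1-\nu}-\ell(t)).\tag{5.2}$$

Then $\overline W(0)=Y\int_0^1Z(\varrho^{1-\nu}-\ell)\,d\ell=-Y$.

• **Step 2.** *The unstable state.* Choose a smooth $h\colon[0,\infty)\to[0,1]$ with $h=0$ on $[0,\frac12]$ and $h(\xi)^2\ge1-1/\xi$, with equality for $\xi\ge2$. On $[0,t_0]$, put

$$U=\frac{y\,\Xi}{\sqrt{3b}},\qquad\Xi=h(tY/K)+6\big(1-\zeta(t^{3/2}Y)\big).$$

The functions $h'$, $\xi h'$, $\zeta'$ and $\xi\zeta'$ are bounded. Therefore

$$|U|\le Cy,\qquad|\nabla U|\le C|\nabla y|,\qquad|\partial_tU|\le Cy^3,\qquad|\overline W+Y|\le Ct(y+Y).\tag{5.3}$$

• **Step 3.** *The norm of $S$ in $L^\infty(V^*)$ tends to zero with $r_0$.* Except for the case (5.2), we have

$$\sqrt\sigma\,|\nabla U|+\varrho\,|\partial_tU+I_{ion}(U,\overline W)|\le C\varrho^{1-3\nu/2}.$$

The right-hand side belongs to $L^2(\Omega)$ by (5.1). The claim follows from Hardy's inequality, since the left-hand side vanishes for $\varrho\ge r_0$.

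In the case (5.2), we have $4\nu<d$, so that $\varrho^{-2\nu}\in L^2(\Omega)$. Moreover,

$$\sqrt\sigma\,|\nabla U|+|\partial_tU+I_{ion}(U,\overline W)-bU^3|\le C\varrho^{-2\nu}.$$

It remains to treat $U^3$. Let $H$ be a periodic primitive of $Z^3$, and put $\Gamma=\chi^3Y^3\varrho^\nu H(\varrho^{1-\nu}-\ell)/(1-\nu)$. Then

$$|\Gamma|\le C\varrho^{-2\nu},\qquad\big|U^3-\varrho^{1-d}\partial_\varrho(\varrho^{d-1}\Gamma)\big|\le C\varrho^{-2\nu-1}.$$

If $\psi\in V$ vanishes near the tip, integration by parts in $\varrho$ gives

$$\Big|\int U^3\psi\Big|\le C\int_{\{\varrho<r_0\}}\varrho^{-2\nu}\Big(|\partial_\varrho\psi|+\frac{|\psi|}\varrho\Big)\le Cr_0^{d/2-2\nu}\|\psi\|_V.$$

This extends to all $\psi\in V\cap L^4$. Indeed, $U^3\in L^{4/3}$, and $(1-\zeta(\varrho/s))\psi\to\psi$ in $V\cap L^4$ as $s\to0$ by Hardy's inequality. Thus $U^3$ defines an element of $V^*$, and the claim follows again.

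In all cases, these bounds and (5.1) give $U\in C^0(L^2)\cap L^2(V)\cap L^4(\Omega_T)$. Hence $(U,\overline W)$ is a weak solution with source $S$.

• **Step 4.** *Removal of the mean of $S$.* Fix $\phi\in C_c^\infty(\Omega\cap\{\varrho>\frac12\})$ with $\int\phi=1$, and add $c(t)\phi$ to $U$, where $c(-t_0)=0$. As the supports are disjoint, $\overline W$ changes by a term $c_1(t)\phi+c_2(t)\phi^2$. The new source annihilates the constants if

$$c'+\textstyle\int I_{ion}(c\phi,\,c_1\phi+c_2\phi^2)=-\langle S(t),1\rangle.$$

Together with the gating equation, this is a system of ODEs for $(c,c_1,c_2)$. Its vector field is polynomial and vanishes at the origin, and its forcing is uniformly small. For small $r_0$, the solution therefore exists on $[-t_0,t_0]$, and it tends to zero in $W^{1,\infty}$ as $r_0\to0$.

We keep the names $U,\overline W,S$ for the corrected objects and define $I_e$ by (2.5). Now fix $r_0$ so small that $\|I_e\|_{L^\infty(V^*)}\le R$.

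### b) Proof of Theorem 1.3.

Let $|\alpha|\le1$ and $0<s<\tau<\min(1,t_0)$. The number $\tau$ will be decreased finitely many times, independently of $\alpha$ and $s$. The constants below do not depend on $\alpha,s,\tau$.

By Proposition 2.1., there is a weak solution $(U+v,\overline W+\omega)$ on $[s,t_0]$ with source $S$ and

$$v(s)=\alpha s^K\,\frac{\mathbf 1_{\{\varrho^2<s\}}}{|\{\varrho^2<s\}|},\qquad\omega(s)=0.\tag{5.4}$$

We will show that $\int v(t)$ stays close to $\alpha t^K$. The perturbation satisfies

$$\partial_tv+Av+\mathcal N=0,\qquad\mathcal N=Qv+(U+v)\omega,$$

where

$$Q=P+b(3U-a-1)v+bv^2,\qquad P=f'(U)+\overline W.$$

• **Step 1.** *Pointwise estimates.* For $0<t\le\tau$, define

$$\Omega_{out}=\{Y<2K/t\},\qquad\Omega_{in}=\{Y>\tfrac12t^{-3/2}\},\qquad\Omega_{core}=\{Y\ge t^{-3/2}\}.$$

By (5.3) and Step 4 above, $|U|\le C(1+y)$ and

$$|P-Y(\Xi^2-1)|\le C(1+y+tY).$$

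Outside $\Omega_{core}$, the right-hand side is at most $Ct^{-3/4}$. By the choice of $h$, we have $Y(\Xi^2-1)\ge-K/t$ everywhere, with equality outside $\Omega_{out}\cup\Omega_{in}$. Consequently,

$$P\ge-K/t-Ct^{-3/4}\qquad\text{outside }\Omega_{core},\tag{5.5}$$

$$|P+K/t|+|U|\le C\big(t^{-3/4}+t^{-1}\mathbf 1_{\Omega_{out}}+Y\mathbf 1_{\Omega_{in}}\big)\qquad\text{on }\Omega.\tag{5.6}$$

On $\Omega_{core}$, we have $bU^2\ge12Y$. Since $3U^2+3Uv+v^2\ge\frac38U^2+\frac17v^2$, we get there, for small $\tau$,

$$Q\ge\tfrac72Y+\tfrac b7v^2-C(1+y+tY+|v|)\ge2Y+\tfrac b8v^2.$$

Outside $\Omega_{core}$, we use (5.5) and $|U|\le Ct^{-3/4}$. Distinguishing between $|v|\le1$ and $|v|>1$, we find

$$Q\ge-K/t-Ct^{-3/4}+\tfrac b2v^2-Ct^{-3/2}\mathbf 1_{\{|v|>1\}}.$$

The gating equation gives $-\mathcal Nv+\omega\,\partial_t\omega\le-Qv^2+C(1+|U|+|v|)|v\omega|$. We apply Young's inequality separately on $\Omega_{core}$ and on its complement. With $D=\frac b{16}v^4+Yv^2\mathbf 1_{\Omega_{core}}$, the result is

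$$-\mathcal Nv+\omega\,\partial_t\omega+D\le\frac Ktv^2+Ct^{-3/4}(v^2+\omega^2)+Ct^{-3/2}v^2\mathbf 1_{\{|v|>1\}}.\tag{5.7}$$

• **Step 2.** *Rescaling and a continuity argument.* Put $\hat v=t^{-K}v$ and $\hat\omega=t^{-K}\omega$. Then

$$\partial_t\hat v+A\hat v=F,\qquad F=-t^{-K}(\mathcal N+Kv/t)\in L^{4/3}(\Omega\times(s,t_0)).\tag{5.8}$$

With $m$ from Lemma 4.3., let $E=\int(\hat v^2+\hat\omega^2)$ and $E_m=\int m(\hat v^2+\hat\omega^2)$. By (5.4),

$$\|\hat v(s)\|_1\le1,\qquad E(s)\le Cs^{-d/2},\qquad E_m(s)\le Cs^{d/2}.$$

For small $\tau$, there is a largest $t_1\in(s,\tau]$ such that

$$E(t)\le t^{-d}\quad\text{and}\quad\int_s^t\|F(r)\|_1dr\le1\qquad\text{for }s\le t\le t_1.\tag{5.9}$$

In Steps 3–5, we work on $[s,t_1]$ and improve both bounds.

By (5.9), the set $\{|v|>1\}$ has measure at most $t^{2K-d}$. Hölder's inequality and Lemma 4.1. thus give

$$t^{-3/2}\int_{\{|v|>1\}}\hat v^2\le t^{-3/2}\,t^{2(2K-d)/d}\,\|\hat v\|_{d^*}^2\le Ct^{d+1}\|\hat v\|_V^2.\tag{5.10}$$

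We integrate (5.7) over $\Omega$ and absorb the term (5.10) for small $\tau$. This yields

$$E'+\mathcal A(\hat v,\hat v)+\frac{2K}t\|\hat\omega\|_2^2+2t^{-2K}\!\int D\le Ct^{-3/4}E.\tag{5.11}$$

• **Step 3.** *The estimate for $E$.* We adapt the argument of [Nash 58]. Fix $t$ and put $\delta=t/(4K)$. For $\psi\in L^2(\Omega)$, the function $r\mapsto e^{-(\delta+t-r)A}\psi$ is smooth on $[s,t]$ with values in $V\cap L^\infty$, by Lemma 4.2. Testing (5.8) with it, we obtain

$$\|e^{-\delta A}\hat v(t)\|_2\le C\delta^{-d/4}\Big(\|\hat v(s)\|_1+\int_s^t\|F\|_1dr\Big)\le Ct^{-d/4}.$$

The spectral theorem and the inequality $1\le\xi+e^{-\xi}$ give

$$\|\hat v\|_2^2\le2\delta\,\mathcal A(\hat v,\hat v)+\|e^{-\delta A}\hat v\|_2^2\le\frac t{2K}\mathcal A(\hat v,\hat v)+Ct^{-d/2}.$$

For small $\tau$, (5.11) now implies $E'+KE/t\le Ct^{-1-d/2}$. Since $K>d/2$, it follows that

$$E(t)\le Ct^{-d/2}.\tag{5.12}$$

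Multiplying (5.11) by $t^d$ and integrating, we also obtain

$$\int_s^tr^d\Big(\|\hat v\|_V^2+r^{-2K}\!\int D\Big)dr\le Ct^{d/2}.\tag{5.13}$$

• **Step 4.** *Concentration near the tip.* Test with $(mv,m\omega)$. Since $0\le m\le1$, Lemma 4.3., (5.7) and (5.10) give

$$E_m'\le C\textstyle\int m^{1-1/d}\hat v^2+Ct^{-3/4}E_m+Ct^{d+1}\|\hat v\|_V^2.$$

We insert $Cm^{1-1/d}\le m/(2t)+C't^{d-1}$ and use (5.12). For small $\tau$, this gives

$$(E_m/t)'\le Ct^{d/2-2}+Ct^d\|\hat v\|_V^2.$$

By (5.13), $E_m\le Ct^{d/2}$. Together with (5.12) and $\varrho^{2d}\le Cm$, this means

$$\textstyle\int(1+\varrho^2/t)^d(\hat v^2+\hat\omega^2)\le Ct^{-d/2}.$$

The Cauchy-Schwarz inequality and (4.1) imply

$$\int_{\{\varrho>r\}}(|\hat v|+|\hat\omega|)\le C(1+r^2/t)^{-d/4}\qquad\text{for all }r\ge0.\tag{5.14}$$

• **Step 5.** *The estimate for $F$.* The nonlinear terms of $\mathcal N$ are bounded by

$$C\big((1+y)v^2+|v|^3+|v\omega|\big)\le Ct^{-3/4}(v^2+\omega^2)+CD.$$

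With (5.6), we therefore obtain

$$\|F\|_1\le C\int\big(t^{-3/4}+t^{-1}\mathbf 1_{\Omega_{out}}+Y\mathbf 1_{\Omega_{in}}\big)(|\hat v|+|\hat\omega|)+Ct^{K-3/4}E+Ct^{-K}\!\int D.$$

By (5.12) and (5.13), the last two terms have integral at most $Ct$ over $[s,t]$. The first term has three parts.

(i) By (5.14) with $r=0$, the first part is at most $Ct^{-3/4}$.

(ii) For small $\tau$, we have $\varrho>(t/(2K))^{1/\nu}$ on $\Omega_{out}$. By (5.14), the second part is at most $Ct^{-1+d(\nu-2)/(4\nu)}$.

(iii) On $\Omega_{in}$, we have $\varrho^\nu<2t^{3/2}$. Hence $\|Y\|_{L^2(\Omega_{in})}\le Ct^{\frac3{2\nu}(\frac d2-\nu)}$. By (5.12), the third part is at most $Ct^{-1+((3-\nu)d-2\nu)/(4\nu)}$.

By $\nu>2$ and (5.1), all three exponents exceed $-1$. Thus there is a number $\delta_0>0$ with

$$\int_s^t\|F\|_1dr\le Ct^{\delta_0}.\tag{5.15}$$

For small $\tau$, (5.12) and (5.15) make both inequalities in (5.9) strict. Hence $t_1=\tau$. Testing (5.8) with the constant $1$, we arrive at

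$$\Big|\,t^{-K}\!\int v(t)-\alpha\,\Big|\le Ct^{\delta_0}\qquad\text{for }s\le t\le\tau.\tag{5.16}$$

• **Step 6.** *The limit $s\to0$.* Define $(\Phi^s,W^s)$ as $(U,\overline W)$ on $[-t_0,s)$ and as $(U+v,\overline W+\omega)$ on $[s,t_0]$. By (2.6), these pairs are bounded in $L^\infty(L^2)$, and $\Phi^s$ is bounded in $L^2(V)\cap L^4(\Omega_T)$, uniformly in $s$. They solve the system with source $S$, except for a jump of $\Phi^s$ at $t=s$. This jump has $L^2$-norm at most $Cs^{K-d/4}\to0$.

The compactness argument from Proposition 2.1., Step 2, therefore applies. Along a sequence $s\to0$, it yields a weak solution $(\Phi_\alpha,W_\alpha)$ on $[-t_0,t_0]$ with zero initial values and source $S$. From (5.16), we conclude that

$$\lim_{t\downarrow0}\ t^{-K}\!\int\big(\Phi_\alpha(t)-U(t)\big)=\alpha.$$

Hence the solutions belonging to different $\alpha\in[-1,1]$ are different. All of them correspond to $I_i=0$ and the same stimulus $I_e$. ∎

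### c) Proof of Corollary 1.4.

*Part 1)* For $d=1+2/\gamma$, the condition $d\le2p$ means $\gamma\ge\gamma_0$. The positive assertions follow from Theorems 1.5., 1.1. and 1.2. For the negative ones, take (1.4) with $\theta=1/\gamma>1$ and $\beta=0$, which is a $C^{0,\gamma}$-domain. If $\gamma\le\gamma_0$, then $(\mathrm S_R)$ fails for some $R$ by Lemma 4.1. and Theorem 1.1. If $\gamma<\gamma_0$, then Theorem 1.3. applies.

*Part 2)* Here $d=6/(2-\beta)$, and $d\le2p$ means $\beta\le\beta_0$. The assertions follow from Lemma 4.1. and Theorems 1.1.–1.3. ∎

### d) Remarks.

**Remark 5.1.** The solutions in Theorem 1.3. all satisfy the energy identity. Their non-uniqueness is not caused by the restriction of the test functions to $V\cap L^4(\Omega)$. On the domains (1.4) with $4<d\le8$, the same solution concept gives uniqueness for the FitzHugh-Nagumo and the Rogers-McCulloch model, and non-uniqueness for the linearized Aliev-Panfilov model.

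**Remark 5.2.** Theorem 1.1. is an equivalence for every domain and weight satisfying (A). For uniqueness alone, we have proved the necessity of the imbedding only within the family (1.4), and for $\theta=1$ only in the monodomain case. The stimulus in Theorem 1.3. takes values in $V^*$, as in the stability and uniqueness theorems of [Kunisch/Wagner 14]. We do not claim that it can be chosen as a bounded function.
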